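# Scaling the Path Matrix of a Network by Network Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative matrix $A$ is given implicitly by an acyclic network with $m$ arcs of positive weight: $a_{ij}$ is the total weight of the paths from source $i$ to sink $j$. Every product of sparse nonnegative matrices has this form. The rows and columns of $A$ are to be scaled to prescribed sums, which we assume to be compatible with the zero pattern of $A$. For a Markov chain, this is Schrödinger's bridge problem.

We give a randomized algorithm that reaches error $\varepsilon$ in $m^{1+o(1)}L^{O(1)}$ bit operations, where $L$ bounds $\log m$, $\log\frac1\varepsilon$ and the length of each input number. The matrix, which may have $\Omega(m^2)$ positive entries, is never formed. The bound depends neither on the depth of the network nor on a condition number.

Cycles are allowed if the weights are the transition probabilities of a walk of polynomial expected length. In that case we need $m^{1+\delta}L^{O(1)}$ arithmetic operations, for any fixed $\delta>0$.

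## 1 Introduction

**The Scaling Problem for Networks.** We are given a directed graph with $m$ arcs $e$ of weight $a_e>0$. It has $n$ *sources* without incoming arcs and $n$ *sinks* without outgoing arcs. The weight of a walk is the product of its arc weights. The entry $a_{ij}$ of the *path matrix* $A$ is the total weight of all walks from source $i$ to sink $j$. For positive vectors $r$ and $s$, each of sum 1, and $0<\varepsilon\le1$, we seek positive multipliers with

$$\Bigl|\sum_j a_{ij}\lambda_i\mu_j-r_i\Bigr|\le\varepsilon,\qquad \Bigl|\sum_i a_{ij}\lambda_i\mu_j-s_j\Bigr|\le\varepsilon. \tag{1}$$

We make the following assumption, which is necessary if (1) is to be solvable for every $\varepsilon$. It can be tested by one maximum flow computation.

(F) Some nonnegative matrix with row sums $r$ and column sums $s$ vanishes wherever $A$ does.

A weight may be given as a rational number or as the exponential of a rational number. The integer $L$ bounds the bit length of these rationals, the bit length of a common denominator of $r$ and $s$, and also $\log_2m$ and $\log_2\frac1\varepsilon$. The multipliers are returned through their logarithms.

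**Applications.** An acyclic network is a circuit that computes $x\mapsto Ax$ by additions and multiplications with positive constants. Examples are sparse matrices, nonnegative factorizations of low rank, and sums, products and Kronecker products of these.

If $A=P_1\cdots P_k$ is the transition matrix of $k$ steps of a Markov chain, the multipliers determine the *Schrödinger bridge* [15]. This is the process with initial law $r$ and final law $s$ that is closest to the chain in relative entropy. Here $m$ is the total number of nonzero entries in the factors.

Networks with cycles give absorption probabilities and resolvents of graph Laplacians. Such resolvents are scaled in geometry processing to compute transport plans on meshes [19].

**Previous Results.** One step of Sinkhorn's iteration [18] takes $O(m)$ operations on an acyclic network. It is therefore the usual method for implicit matrices [5, 15, 19]. The number of steps, however, is polynomial in $1/\varepsilon$ in the worst case, see [8].

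For an explicit matrix, Rote and Zachariasen [17] obtained a logarithmic dependence on $1/\varepsilon$ by solving a sequence of flow problems with piecewise linear convex costs. The box-constrained Newton methods of [4, 13] are faster on well-conditioned inputs, but they pay for the range of the numbers $\log\lambda_i$. Through flows, Chen et al. [9] reached high accuracy in time almost linear in the number of positive entries, and this was derandomized in [7].

These algorithms need the entries of $A$, and there can be $n^2$ of them when $m=O(n)$. Convex flow algorithms do not apply directly to the network either. The relative entropy of a flow $f$ on paths is $\sum_{e=(u,v)}f_e\ln\frac{f_e}{a_ef_u}$, where $f_u$ is the flow through $u$, and this is not a sum of convex arc costs. We know of no earlier algorithm for (1) that is subquadratic in $m$ and polynomial in $L$.

**Our Contribution.** Under (F), a randomized algorithm solves the whole problem on an acyclic network at the cost of a single Sinkhorn step, up to a factor $m^{o(1)}L^{O(1)}$ (Theorem 1 in Section 4). Theorem 2 in Section 5 gives a slightly weaker bound for Markov chains with cycles and polynomial expected walk length. The integer version of the problem, which is the intermediate step in [17], is at least as hard on networks as finding orthogonal vectors (Theorem 3 in Section 6).

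As in [17], each round is a flow problem with piecewise linear convex costs. Two observations make these problems small and their number low.

1. The singular value approximations of Ahmadinejad et al. [2] approximate the exponential objective function itself, even for arbitrarily long steps, as long as no relevant entry *grows* by more than a constant factor (Section 2).
2. This one-sided condition can be enforced for all $n^2$ entries by a sparse network built from random forests (Section 3). It takes the place of the box of [4, 13], and it permits a step that covers an $L^{-O(1)}$ fraction of the way to the optimum.

**Conventions.** We may assume that $L$ exceeds a suitable constant, and that every vertex lies on a walk from a source to a sink. We put $\tau=2^{-L^2}$. A quantity is *negligible* if it is $2^{-\Omega(L^2)}$. It remains so after multiplication by $2^{O(L)}$. Logarithms and exponentials are treated as exact until Section 7.

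## 2 A Sparse Substitute for a Dense Matrix

For a nonnegative matrix $X$ and complex vectors $a,b$ indexed by its rows and columns, let

$$Q_X(a,b)=\sum_{i,j}X_{ij}|a_i-b_j|^2,\qquad E_X(a)=\min_bQ_X(a,b),\qquad F_X(b)=\min_aQ_X(a,b).$$

A nonnegative matrix $Y$ is *$\theta$-close* to $X$ if it has the same row and column sums and

$$|a^T(Y-X)b|\le\theta\sqrt{E_X(a)F_X(b)}\qquad\text{for all }a,b. \tag{2}$$

Up to a constant factor in $\theta$, this is the notion of [2].

Zero rows and columns can be dropped. We write $\bar X$ for $X$ with each row and column divided by the square root of its sum. If $a$ and $b$ are multiplied by these square roots, then in the resulting *normalized coordinates*

$$E_X(a)=\|a\|^2-\|\bar X^Ta\|^2,\qquad F_X(b)=\|b\|^2-\|\bar Xb\|^2. \tag{3}$$

In particular, $\|\bar X\|\le1$. If the column sums of $X$ and the row sums of $X'$ form the same vector $f$, we put $X\circ X'=X\operatorname{diag}(f)^{-1}X'$. Its normalization is $\bar X\bar X'$. The following rules are essentially from [2].

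**Lemma 1.** *Let $Y$ be $\theta$-close to $X$, and let $Y'$ be $\theta$-close to $X'$. Whenever the operations are defined:*

*(a) $Y+Y'$ is $\theta$-close to $X+X'$.*

*(b) $|Q_Y-Q_X|\le2\theta Q_X$. A matrix that is $\theta'$-close to $Y$ is $(\theta+\theta'+2\theta\theta')$-close to $X$.*

*(c) $Y\circ Y'$ is $(\theta+\theta^2)$-close to $X\circ X'$.*

*Proof.* (a) We have $E_X+E_{X'}\le E_{X+X'}$, and likewise for $F$. Apply the Cauchy–Schwarz inequality.

(b) Since the sums agree, $Q_Y(a,b)-Q_X(a,b)=-2\operatorname{Re}a^*(Y-X)b$. This gives the first claim. Hence $E_Y\le(1+2\theta)E_X$ and $F_Y\le(1+2\theta)F_X$, and the second claim follows.

(c) By (3),

$$E_{X\circ X'}(a)=E_X(a)+E_{X'}(\bar X^Ta),\qquad F_{X\circ X'}(b)=F_X(\bar X'b)+F_{X'}(b).$$

Write $\bar Y\bar Y'-\bar X\bar X'=(\bar Y-\bar X)\bar X'+\bar X(\bar Y'-\bar X')+(\bar Y-\bar X)(\bar Y'-\bar X')$. By Cauchy–Schwarz, the first two terms together contribute at most $\theta\sqrt{E_{X\circ X'}(a)F_{X\circ X'}(b)}$. Since $E$ and $F$ are bounded by the squared norm, the third contributes at most $\theta^2\sqrt{E_X(a)F_{X'}(b)}$. $\square$

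Scaling leads to the vectors $a_i=e^{\alpha_i}$ and $b_j=e^{\beta_j}$. Their range can be enormous, and then (2) says little. We apply (2) to imaginary exponents instead. Fix a smooth function $\chi$ with $\chi(t)=e^t$ for $t\le1$ and $\chi(t)=0$ for $t\ge2$.

**Lemma 2.** *There is a constant $c_0\ge1$ such that, if $Y$ is $\theta$-close to $X$, then for all real vectors $\alpha,\beta$ and $t_{ij}=\alpha_i+\beta_j$,*

$$\Bigl|\sum_{i,j}(Y_{ij}-X_{ij})\chi(t_{ij})\Bigr|\le c_0\theta\sum_{i,j}X_{ij}\min(t_{ij}^2,1).$$

*Proof.* Since $\chi$ is a Schwartz function, $\chi(t)=\int\hat\chi(\omega)e^{\mathrm i\omega t}d\omega$ with $\int(4+\omega^2)|\hat\chi(\omega)|\,d\omega<\infty$. Take $a_i=e^{\mathrm i\omega\alpha_i}$ and $b_j=e^{\mathrm i\omega\beta_j}$. Comparing each of these vectors with the conjugate of the other, we see that $E_X(a)$ and $F_X(b)$ are at most

$$\sum X_{ij}|e^{\mathrm i\omega t_{ij}}-1|^2\le(4+\omega^2)\sum X_{ij}\min(t_{ij}^2,1).$$

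Apply (2) and integrate over $\omega$. $\square$

Let $f$ be a flow from the sources to the sinks of a network. Suppose that each vertex distributes whatever arrives in proportion to the flows on its outgoing arcs. The *transfer matrix* $X(f)$ records how much travels from each source to each sink.

The next lemma is a variant of the sparsification of random walks in [2], whose cycle sampling goes back to [10]. We give a proof because we need general acyclic networks and an unbiased result.

**Lemma 3.** *Let $f$ be a flow on an acyclic network with $m'$ arcs and $n'$ sources and sinks. Suppose that $m'$, $1/\theta\ge1$ and the flow values are at most $2^{O(L)}$, and that the flow values are multiples of $2^{-O(L^2)}$. In time $m'^{1+o(1)}(L/\theta)^{O(1)}$ we can compute a random nonnegative matrix $Y$ with expectation $X(f)$ and with the same row and column sums. It has $n'm'^{o(1)}(L/\theta)^{O(1)}$ nonzero entries, all multiples of $2^{-O(L^2)}$. Except with negligible probability, it is $\theta$-close to $X(f)$.*

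*Proof.* Put $\theta_0=\theta/L^5$. We use the matrix Bernstein inequality [20, Theorem 1.6] in the following form. Let $Z_k$ be independent matrices of mean zero, with $N$ rows and columns in total. If all $\|Z_k\|$, as well as $\|\sum\mathbb EZ_kZ_k^T\|$ and $\|\sum\mathbb EZ_k^TZ_k\|$, are at most $b$, then

$$\Pr\bigl(\|\textstyle\sum Z_k\|\ge t\bigr)\le Ne^{-t^2/(3b)}\qquad(0<t\le1). \tag{4}$$

*Matrices of rank one.* Let $X$ have rank one, with integral row and column sums (in some unit) and total $h$. Divide $\mathbb Z/h\mathbb Z$ into intervals whose lengths are the row sums, and again according to the column sums. Rotate the second partition uniformly at random, and record the sizes of the overlaps. This matrix has the sums of $X$ and expectation $X$. Its number of nonzero entries is at most the number of rows plus the number of columns.

Let $Y$ be the average of $N_0$ independent copies, where $N_0=\Theta(L^2/\theta_0^2)$ is a power of two. By (4) with $b=4/N_0$, we have $\|\bar Y-\bar X\|\le\theta_0$ except with negligible probability. Subtracting constants from $a$ and $b$ does not change $a^T(Y-X)b$. For rank one, $E_X(a)=\min_c\sum_{i,j}X_{ij}|a_i-c|^2$, and similarly for $F_X$. Thus $Y$ is $\theta_0$-close to $X$.

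*Thinning.* Let an integral matrix be given. It is initially *active*, and we gradually move it to the output. In stage $k=0,1,\ldots$, all active entries are multiples of $2^k$. The odd multiples form a bipartite graph.

By [11], the vertices of a graph can be partitioned deterministically in almost linear time so that each part induces a graph of conductance at least $\phi$ and at most half of the edges run between parts. Here $1/\phi$ is subpolynomial in the size of the graph. By repetition, we split the edges into *pieces* of conductance at least $\phi$, with every vertex in $O(L)$ pieces.

In each piece, set aside the edges with an endpoint whose degree in the piece is less than $d_0=L^2/(\theta_0^2\phi^4)$. Decompose the other edges into simple cycles and a forest, and set the forest aside too. For each edge set aside, move $2^k$ to the output. Along each cycle, add $+2^k$ and $-2^k$ alternately, with an independent random sign. All active entries are now nonnegative multiples of $2^{k+1}$.

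The signed matrix $C$ of a cycle has norm at most 2, so $CC^T$ is dominated by 4 times the identity on the rows that it meets. A vertex lies on at most half as many cycles as its degree. After normalization by the degrees in the piece, (4) therefore applies with $b=2/d_0$. The change has norm at most $\theta_0\phi^2/2$, except with negligible probability. By Cheeger's inequality, the piece satisfies

$$E(a)\ge\tfrac{\phi^2}2\min_c\sum_i\deg(i)|a_i-c|^2,$$

and similarly for $F$. Thus the modified piece is $\theta_0$-close to the piece. By Lemma 1(a), the same holds for the sum of the active matrix and the output.

Our matrices have a total of $2^{O(L^2)}$ units, so nothing is active after $O(L^2)$ stages. The output is unbiased and $O(L^2\theta_0)$-close to the input. On average it has $O(L^3d_0)$ entries per row and column.

*Recursion.* Attach an entering arc to each source and a leaving arc to each sink, and sort the vertices topologically. For an interval $I$ of this order, let $X_I$ be the transfer matrix from the arcs entering $I$ to the arcs leaving $I$. For a single vertex it has rank one. If $I$ consists of $I_1$ followed by $I_2$, then

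$$X_I=(X_{I_1}\oplus D_1)\circ(X_{I_2}\oplus D_2).$$

The diagonal matrix $D_1$ holds the flows that enter $I_2$ from outside $I$, and $D_2$ holds those that go from $I_1$ to the outside of $I$.

We halve the intervals recursively and approximate the two halves independently. The product of the approximations is a sum of matrices of rank one, one for each middle index. We sample these as above, without writing them out, and thin the sum.

The result is unbiased because $\circ$ is bilinear when the sums are fixed. By Lemma 1, each of the $O(L)$ levels changes the error from $\theta'$ to at most $\theta'+\theta'^2+O(L^2\theta_0)$. The final error is $O(L^3\theta_0)\le\theta$. Each level divides the unit by $N_0=2^{O(L)}$. The matrices on one level have $O(m')$ rows and columns in total, which gives the time bound. $\square$

## 3 Guarding the Small Entries

A sparse substitute misses the tiny entries of the matrix, and a long step could make one of them huge. To prevent this we need their orders of magnitude.

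A *chain* assigns probabilities $p_e$ to the arcs, with sum at most 1 at each vertex. With the remaining probability the walk stops. Let

$$d(u,v)=-\ln\Pr(\text{the walk from $u$ visits $v$}).$$

This is the directed Green distance, cf. [6]. It satisfies the triangle inequality by the Markov property. If $P$ is the transition matrix, the expected numbers of visits form the *Green matrix* $G=(I-P)^{-1}$, and $G_{uv}=e^{-d(u,v)}G_{vv}$. Let $T$ be a bound on the diagonal of $G$, and hence on all its entries. In an acyclic network, $T=1$.

A *$\kappa$-guard* is a directed graph $H$ with nonnegative integer lengths that contains the vertices of the chain, and whose distances $D$ between these vertices satisfy

$$d(u,v)\le D(u,v)\le\kappa\,(1+d(u,v)). \tag{5}$$

The most likely single path does not give such a bound, since the probability may be spread over exponentially many paths.

Fix a target vertex $j$, and write $q(u)=e^{-d(u,j)}$. Let $v\ne j$ be a vertex with $q(v)>0$, and put $U=\{u:q(u)\ge2q(v)\}\cup\{j\}$. An arc $e=(u,u')$ is *useful* for $(v,j)$ if $u'\in U$ and $p_eq(u')\ge q(v)/(2mT)$.

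**Lemma 4.** *With probability at least $\frac14$, the walk from $v$ visits the tail of a useful arc.*

*Proof.* The walk starts outside $U$ and must enter $U$ in order to visit $j$. The probability that it first enters $U$ by a given arc $e=(u,u')$ and then visits $j$ is at most $Tp_eq(u')$. Arcs that are not useful contribute at most $q(v)/2$ in total.

So with probability at least $q(v)/2$, the walk visits the tail of a useful arc before entering $U$, and later visits $j$. From the first such tail, the probability of reaching $j$ is less than $2q(v)$. The claim follows. $\square$

**Lemma 5.** *For a chain on an acyclic network, we can construct a graph with $O(mL^2)$ arcs in $mL^{O(1)}$ time that is a $4L^2$-guard except with negligible probability.*

*Proof.* Give each arc $e$ an integer length between $\ln(1/p_e)$ and $\ln(1/p_e)+2$. Sample $L^2$ independent forests, each by letting every vertex choose its next step independently. Since the network is acyclic, the path from any given vertex in a forest is distributed like the walk.

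For each forest, add a copy of the vertex set that carries the forest arcs with length 0. Join each vertex to its copy by an arc of length $L^2$, and back by an arc of length 0.

A pair with $d(u,v)>L^2$ is joined by a path in a given forest with probability less than $e^{-L^2}$. We may thus assume that this never happens. The triangle inequality then gives $d\le D$.

By Lemma 4, we may also assume that for every pair $v\ne j$ with $q(v)>0$, some forest leads from $v$ to the tail of a useful arc $(u,u')$. This fails with probability at most $(3/4)^{L^2}$ per pair. Then

$$D(v,u')\le L^2+2+\ln(2m)+\ln\frac{q(u')}{q(v)}\le2L^2+\ln\frac{q(u')}{q(v)}.$$

Continue from $u'$. Every move doubles $q$ or arrives at $j$, so there are at most $1+d(v,j)/\ln2$ moves. The logarithms add up to $d(v,j)$, and (5) follows. $\square$

## 4 Scaling by a Sequence of Flow Problems

Let $z=(x,y)$ with $x_i=\ln\lambda_i$ and $y_j=\ln\mu_j$. The current matrix is $M_{ij}=a_{ij}e^{x_i+y_j}$, with row sums $R_i$. The errors in (1) are the partial derivatives of the convex function

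$$\Phi(z)=\sum_{i,j}M_{ij}-r^Tx-s^Ty.$$

We multiply the weights of the arcs leaving the sources by $e^{-m(2^L+1)}$, which only shifts $x$. Then $\Phi(0)\le1$, and every positive entry satisfies $\ln a_{ij}\ge-2^{O(L)}$. If $(g_{ij})$ is the matrix from (F), then $g_{ij}\le1$, and so

$$\Phi(z)=\sum_{a_{ij}>0}\bigl(M_{ij}-g_{ij}\ln M_{ij}+g_{ij}\ln a_{ij}\bigr)\ge\sum_{a_{ij}>0}g_{ij}\ln a_{ij}.$$

Hence $\Phi(0)-\inf\Phi\le C$ for a known number $1\le C=2^{O(L)}$.

Let $B$ be the least power of two with $B\ge100C/\varepsilon^2$. Let $z^*$ minimize $\Phi$ in the box $\|z\|_\infty\le B$, and define the *gap* $\gamma(z)=\Phi(z)-\Phi(z^*)$.

**Lemma 6.** *Let $z$ lie in the box. If $\Phi(z)\le\Phi(0)$, then $\sum M_{ij}\le2(C+1)$. If $\gamma(z)\le\varepsilon^2/100$, then $\sum M_{ij}\le2$, and (1) holds with error $\varepsilon/2$.*

*Proof.* Subtracting 1 from all $x_i$ decreases $\Phi$ by $(1-1/e)\sum M_{ij}-1$. This proves the first claim.

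The minimum of $\Phi$ over a box is a convex nonincreasing function of the radius. It therefore drops by at most $C/B$ from radius $B$ to radius $B+1$. In the second case, no step of maximum norm at most 1 can thus gain more than $\varepsilon^2/50$. This gives $\sum M_{ij}\le2$.

Changing $x_i$ by $t\in[-1,1]$ now changes $\Phi$ by at most $(R_i-r_i)t+2t^2$. If $|R_i-r_i|>\varepsilon/2$, one of the steps $t=\pm\varepsilon/8$ would gain $\varepsilon^2/32$, which is impossible. Columns are treated in the same way. $\square$

Let $\psi(v)$ be the total weight of the walks from $v$ to the sinks, where a walk that ends in $j$ gets the additional factor $e^{y_j}$. The *current chain* has the probabilities

$$p_e=a_e\,\psi(v)/\psi(u)\qquad\text{for }e=(u,v).$$

It stops only at the sinks, and

$$R_i=e^{x_i}\psi(i),\qquad M_{ij}=R_i\,e^{-d(i,j)}. \tag{6}$$

We call a nonnegative matrix $Y$ a *$(\theta,\kappa)$-substitute* for $M$ if two conditions hold:

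- After changing the entries of both matrices by negligible amounts, $Y$ is $\theta$-close to $M$. (We may first pad both with a zero row and a zero column.)
- $M_{ij}\ge e^{-\kappa}$ whenever $Y_{ij}>0$.

**Lemma 7.** *Let $z$ lie in the box, with $\Phi(z)\le\Phi(0)$ and $\gamma=\gamma(z)\ge\varepsilon^2/100$. Let $\kappa$ be a power of two with $L^2\le\kappa\le2^{O(L)}$, and put $K=2\kappa^2$ and $\theta=1/(168c_0K)$. Suppose that we have a $\kappa$-guard $H$ for the current chain and a $(\theta,\kappa)$-substitute $Y$ with $N$ nonzero entries. Then one minimum-cost flow problem with $O(|H|+NL^2)$ arcs yields a point of the box with gap at most $(1-\frac1{4K})\gamma$.*

*Proof.* Choose integers $\rho_i$ with $1\le\rho_i-\max(0,-\ln R_i)\le3$. For a step $\Delta=(\alpha,\beta)$, write $t_{ij}=\alpha_i+\beta_j$. The step is *admissible* if $z+\Delta$ lies in the box and

$$t_{ij}\le(\rho_i+D(i,j))/K\qquad\text{for all }i,j. \tag{7}$$

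The admissible steps form a convex set that contains 0.

For $a_{ij}>0$, put $\sigma_{ij}=-\ln M_{ij}$. From (5), (6) and $\ln R_i\le O(L)$ we get

$$1+\sigma_{ij}\le\rho_i+D(i,j)\le\kappa\bigl(2+\sigma_{ij}+\max(0,\ln R_i)\bigr)\le\kappa(\sigma_{ij}+\kappa). \tag{8}$$

At $z^*$ all entries are at most 2, so the step $z^*-z$ has $t_{ij}\le1+\sigma_{ij}$. Hence $\Delta^\circ=(z^*-z)/K$ is admissible.

In the other direction, (8) shows that an admissible step has $t_{ij}\le1$ if $\sigma_{ij}\le\kappa$, and in particular if $Y_{ij}>0$. If $\sigma_{ij}>\kappa$, it has $t_{ij}\le\sigma_{ij}/2$, so that both $M_{ij}$ and $M_{ij}e^{t_{ij}}$ are negligible.

*The error of the model.* Let

$$\Psi(\Delta)=\Phi(z+\Delta)-\Phi(z)=\sum M_{ij}(e^{t_{ij}}-1)-r^T\alpha-s^T\beta,$$

and let $\tilde\Psi$ be the last expression with $Y$ in place of $M$. For admissible $\Delta$, replacing $e^t$ by $\chi(t)$ changes both negligibly. Moreover, $(e^{t/2}-1)^2\ge\frac17\min(t^2,1)$, and $\Psi(\Delta/2)\ge-\gamma$. Therefore

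$$\tfrac17\sum M_{ij}\min(t_{ij}^2,1)\le\sum M_{ij}(e^{t_{ij}/2}-1)^2=\Psi(\Delta)-2\Psi(\Delta/2)\le\Psi(\Delta)+2\gamma.$$

With $\eta=7c_0\theta=1/(24K)$, Lemma 2 gives

$$|\tilde\Psi(\Delta)-\Psi(\Delta)|\le\eta\,(\Psi(\Delta)+2\gamma)+\text{negligible} \tag{9}$$

for all admissible $\Delta$.

*Discretization.* Let $\varphi$ be the piecewise linear interpolant of $e^t-1$ on $[-4B,1]$, with breakpoints $0$ and $\pm2^k\tau$ for $k\ge0$. There are $O(L^2)$ breakpoints, and

$$\varphi(t)\ge e^t-1,\qquad\varphi(t/2)\le\tfrac12(e^t-1)+2\tau. \tag{10}$$

The second inequality is clear for $|t|<\tau$. Otherwise there is a breakpoint $b$ between $t/2$ and $t$, and convexity gives $\varphi(t/2)\le\frac t{2b}(e^b-1)\le\frac12(e^t-1)$.

Let $\hat\Delta$ minimize $\sum Y_{ij}\varphi(t_{ij})-r^T\alpha-s^T\beta$ among the admissible steps. Comparing it with $\Delta^\circ/2$, we obtain $\tilde\Psi(\hat\Delta)\le\frac12\tilde\Psi(\Delta^\circ)$ from (10), up to a negligible term. By convexity, $\Psi(\Delta^\circ)\le-\gamma/K$. Two applications of (9) now yield

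$$(1-\eta)\Psi(\hat\Delta)\le-\frac\gamma{2K}+3\eta\gamma+\text{negligible}\le-\frac\gamma{4K},$$

because $\gamma/K\ge2^{-O(L)}$. This is the claimed progress.

*The flow problem.* Extend $H$ by a vertex $i'$ for each source $i$, with an arc $(i',i)$ of length $\rho_i$. Introduce vertex potentials with $\pi_{i'}=\alpha_i$, and $\pi_j=-\beta_j$ at the sinks. Condition (7) holds if and only if the other potentials can be chosen so that

$$\pi_u-\pi_v\le\operatorname{length}(u,v)/K$$

on every arc. For one direction, add these inequalities along a path. For the other, take $\pi_v=\min_j(D(v,j)/K-\beta_j)$. The box constraints bound differences to one more vertex of potential 0.

We extend $\varphi$ linearly and write it as an affine function plus a nonnegative combination of terms $\max(0,t-b)$. The task is then to minimize a linear function of $\pi$ plus terms $c\cdot\max(0,\pi_u-\pi_v-b)$, with $c=\infty$ for the constraints. This is the linear programming dual of a minimum-cost flow problem that has an arc of cost $b$ and capacity $c$ for each term, cf. [3]. $\square$

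It remains to find a substitute when the network is acyclic. We compute $\psi$ in reverse topological order. We round each $R_i$ to a multiple $f_i$ of $\tau$ and push these amounts forward. At a vertex $u$ with inflow $f_u$, every outgoing arc but one receives $f_up_e$ rounded down to a multiple of $\tau$, and the last arc receives the rest.

Now change the splitting ratios of $f$ back to $p$, one vertex at a time in reverse topological order, and finally change the amounts at the sources. This shows that

$$\sum_{i,j}|X(f)_{ij}-M_{ij}|\le\sum_i|f_i-R_i|+\sum_{e=(u,v)}|f_e-f_up_e|=O(m\tau).$$

Apply Lemma 3 to $f$. The entries with $M_{ij}<e^{-L^2}$ have expected total $O(m^2\tau)$ in the result. By Markov's inequality, all of them are smaller than $\sqrt\tau$, except with negligible probability. Deleting every entry below $\sqrt\tau$ thus leaves a $(\theta,L^2)$-substitute.

The algorithm starts at $z=0$ and repeats Lemma 7 until (1) holds. The row and column sums are found by two passes through the network. By Lemma 5 we can take $\kappa=O(L^2)$, and by Lemma 6 there are $O(K\log(C/\varepsilon^2))=O(L^5)$ rounds.

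A minimum-cost flow with $m'$ arcs and integral data bounded by $U$ can be computed exactly in time $m'^{1+o(1)}\log^2U$ [7, Theorem 1.1]. With the details in Section 7, we obtain:

**Theorem 1.** *Let $A$ be the path matrix of an acyclic network with $m$ arcs, and assume (F). A randomized algorithm finds multipliers satisfying (1) in $m^{1+o(1)}L^{O(1)}$ bit operations, with probability at least $1-2^{-L}$.* $\square$

## 5 Networks with Cycles

Now suppose that the weights form a chain whose walk has expected length at most $m^c$ from every start. The current chain arises from it by a diagonal similarity. This preserves the diagonal of the Green matrix, so $T=m^{O(1)}$ in all rounds. Lemmas 4, 6 and 7 remain valid, but we need new constructions for the guard, the substitute and $\psi$.

We fix $0<\delta<1$. In this section, constant factors and exponents of $L$ may depend on $c$ and $\delta$, whereas the constants in exponents $O(\delta)$ are absolute.

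We use the following solver [1]. Let $P\ge0$ have $O(m)$ rows and nonzero entries, spectral radius less than 1, and all entries of $(I-P)^{-1}$ at most $\Gamma$. Then a system with matrix $I-P$ can be solved with relative residual $\xi$ in $m\log^{O(1)}(m\Gamma/\xi)$ arithmetic operations, with high probability. Checking the residual and repeating makes the failure probability negligible.

A flow with inner vertex set $V$ can be written as a matrix $Z$. Its rows are the sources and $V$, and its columns are the sinks and $V$. Each $v\in V$ has equal row and column sums. If the *inner block* $W$ in

$$\bar Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&W\end{pmatrix}$$

has norm less than 1, the transfer matrix $X$ is given by $\bar X=Z_{11}+Z_{12}(I-W)^{-1}Z_{21}$.

**Lemma 8.** *Let $Z'$ be $\theta$-close to $Z$, where $\theta\le\frac1{12}$ and $\|W\|<1$. Then*

$$\|W+s(W'-W)\|\le\tfrac12(1+\|W\|)\qquad\text{for all complex }|s|\le3,$$

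*and the transfer matrix $X'$ is $2\theta$-close to $X$.*

*Proof.* Let $a,b$ be unit vectors supported on $V$, and let $t=|a^TWb|$. By (3), $E_Z(a)$ and $F_Z(b)$ are at most $1-t^2$. Hence

$$|a^T(W+s(W'-W))b|\le t+\tfrac14(1-t^2)\le\tfrac12(1+t).$$

For $a$ on the sources and $b$ on the sinks, put

$$\hat a^T=\bigl(a^T,\ a^TZ'_{12}(I-W')^{-1}\bigr),\qquad\hat b=\bigl(b,\ (I-W)^{-1}Z_{21}b\bigr).$$

The vector $\bar Z\hat b$ consists of $\bar Xb$ and the unchanged second part of $\hat b$. The analogous statement holds for $\hat a^T\bar Z'$. It follows that

$$a^T(\bar X'-\bar X)b=\hat a^T(\bar Z'-\bar Z)\hat b,\qquad F_Z(\hat b)=F_X(b),\qquad E_{Z'}(\hat a)=E_{X'}(a).$$

By Lemma 1(b), $E_Z\le\frac65E_{Z'}$. Thus

$$|a^T(\bar X'-\bar X)b|\le1.1\,\theta\sqrt{E_{X'}(a)F_X(b)}.$$

As in Lemma 1(b), this implies $Q_{X'}-Q_X\le2.2\,\theta\sqrt{Q_{X'}Q_X}$. Therefore $\sqrt{E_{X'}}\le(1+2.2\,\theta)\sqrt{E_X}$, and the claim follows. $\square$

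Let $\varrho:V\times V\to[0,\infty]$ satisfy the triangle inequality. A matrix $U$ *decays at scale $\zeta$* if $|U_{uv}|\le e^{L^2-\varrho(u,v)/\zeta}$ for all $u,v$.

**Lemma 9.** *Suppose that $\|(I-U-s(U'-U))^{-1}\|\le\Gamma$ for all complex $|s|\le2$, where $\Gamma\ge1$. If $(I-U)^{-1}$ and $U'-U$ decay at scale $\zeta$, then*

$$|(I-U')^{-1}_{uv}|\le4\Gamma e^{-\varrho(u,v)/(16L^2\zeta)}.$$

*Proof.* Expand the inverse in powers of $s$. The coefficient of $s^q$ is a product of $2q+1$ matrices that decay at scale $\zeta$. Since $|V|\le e^{L^2}$, its entry $(u,v)$ has modulus at most $e^{(4q+1)L^2-\varrho(u,v)/\zeta}$. By Cauchy's estimate, the modulus is also at most $\Gamma2^{-q}$.

The geometric mean of these bounds, with weight $1/(16L^2)$ on the first, is at most

$$\Gamma e^{(4q+1)/16}\,2^{-15q/16}\,e^{-\varrho(u,v)/(16L^2\zeta)}.$$

Sum over $q\ge0$. $\square$

We now alternate between powering and sparsification, as in the linear system solvers of [16, 12]. Lemma 9 loses a factor $16L^2$ each time, so we take high powers and use only a constant number of levels.

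**Lemma 10.** *There is $\kappa=m^\delta L^{O(1)}$ with the following properties. For any chain with $O(m)$ vertices and arcs and $T=m^{O(1)}$, we can compute a $\kappa$-guard. Given the current chain and $R\le2^{O(L)}$, we can also compute a $(\theta,\kappa)$-substitute, with $\theta$ as in Lemma 7. Both take $m^{1+O(\delta)}L^{O(1)}$ operations and fail with negligible probability.*

*Proof.* *The initial flow.* If only a guard is wanted, put $R=0$. Compute multiples $f_v$ of $\tau$ that solve $f^T(I-P)=R^T+\sqrt\tau\,\mathbf 1^T$ with residual at most $2^{O(L)}\tau$, where $R$ is zero outside the sources. Then $\sqrt\tau/2\le f_v\le2^{O(L)}$.

All vertices of the chain become inner vertices. Put the flow $f_up_e$ on each arc $e=(u,v)$, and feed $R_i$ into $i$ from a new source, rounding both down to multiples of $\tau$. Send $f_j$ from each old sink $j$ to a new sink. Inflow and outflow at $v$ are now at most $f_v$. Raise both to $f_v$ by using one dummy source and one dummy sink.

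The splitting ratios of this flow form a chain $\hat P\le P$, with negligible difference. Its Green matrix satisfies $\hat G\le G$, and $G-\hat G=G(P-\hat P)\hat G$ is negligible. For the current chain the dummy flows are negligible too, so the transfer matrix differs negligibly from $M$.

Finally, add a loop with flow $f_v$ at each $v$. This does not change the transfer matrix. Call the result $Z_0$, with inner block $W_0$.

Without the loops, the reversed flow defines a chain with Green matrix $\hat G^*_{vu}=f_u\hat G_{uv}/f_v$. It has the same diagonal as $\hat G$, so its entries are at most $T$. Hence

$$(I-W_0)^{-1}_{uv}=2\sqrt{f_u/f_v}\;\hat G_{uv}=2\sqrt{\hat G_{uv}\hat G^*_{vu}}\le2Te^{-d(u,v)/2}. \tag{11}$$

Because of the loops, $\|2W_0-I\|\le1$, which gives $\|a\|^2-\|W_0a\|^2\ge\|(I-W_0)a\|^2$. Together with (11), this shows that $1-\|W_0\|\ge m^{-O(1)}$.

*The levels.* Let $k=\Theta(m^\delta L^3)$ be a power of two. Given $Z_l$, take $k$ copies of $V$, arranged cyclically. Each inner arc leads from every copy to the next one, with $1/k$ of its flow. Each arc between a terminal and an inner vertex is shared equally among the copies. Arcs between terminals are kept. This preserves the transfer matrix.

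Now cut each vertex of one copy into a source and a sink. The network becomes acyclic. Its transfer matrix can be read as a flow with inner vertex set $V$ and inner block $W_l^k$, and this flow has the same transfer matrix as $Z_l$. Let $Z_{l+1}$ be its approximation from Lemma 3, with a sufficiently small constant multiple of $\theta$ as the error.

The approximation is unbiased. By Markov's inequality, except with negligible probability,

$$W_{l+1}\le W_l^k/\sqrt\tau\qquad\text{entrywise.} \tag{12}$$

By Lemma 8,

$$1-\|W_{l+1}\|\ge\tfrac12(1-\|W_l\|^k)\ge\tfrac14\min\bigl(k(1-\|W_l\|),\,1\bigr).$$

After a constant number of levels we thus have $\|W_l\|\le\frac34$. Nonzero entries of the inner blocks are at least $2^{-O(L^2)}$, so (12) then forces $W_{l+1}=0$. Let $\nu=O(1)$ be the index of this last level.

The flow $Z_\nu$ is acyclic. One more application of Lemma 3 gives a matrix that, by Lemmas 8 and 1(b), is $\theta$-close to the transfer matrix of $Z_0$. Let $Y$ be this matrix without the dummy row and column.

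Call $(u,v)$ a *shortcut* if $(W_l)_{uv}>0$ for some $l$. By Lemma 8, the first hypothesis of Lemma 9 holds for $W_l^k$ and $W_{l+1}$, in either order, with $\Gamma=m^{O(1)}$. We apply Lemma 9 in both directions.

*Shortcuts join nearby vertices.* Take $\varrho=d$. We claim that $(I-W_l)^{-1}_{uv}\le2^{O(L)}e^{-d(u,v)/\zeta_l}$, where $\zeta_l=2(16L^2)^l$. For $l=0$ this is (11). Both $W_l^k$ and $(I-W_l^k)^{-1}$ are entrywise at most $(I-W_l)^{-1}$. So (12) and Lemma 9 give the induction step.

A shortcut has $(I-W_l)^{-1}_{uv}\ge2^{-O(L^2)}$ for some $l$. Hence $d(u,v)\le\ell$ for all shortcuts, with a known integer $\ell=L^{O(1)}$.

*Nearby vertices are joined by few shortcuts.* Now let $\varrho(u,v)$ be the least number of shortcuts leading from $u$ to $v$. We claim that $(I-W_l)^{-1}$ decays at scale $k(16L^2)^{\nu-l}$. This is trivial for $l=\nu$.

The entries of $W_l^k-W_{l+1}$ have modulus at most 1 and vanish when $\varrho>k$. So Lemma 9 leads from $(I-W_{l+1})^{-1}$ to $(I-W_l^k)^{-1}$. Multiplication by $I+W_l+\dots+W_l^{k-1}$ gives $(I-W_l)^{-1}$ and costs a factor of at most $e|V|k=2^{O(L)}$. This proves the claim.

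If the walk from $v$ visits $u$ with probability at least $1/(4|V|)$, then $\hat G_{vu}\ge1/(8|V|)$. Thus $(I-W_0)^{-1}_{vu}\ge2^{-O(L^2)}$, and therefore $\varrho(v,u)\le kL^{O(1)}$.

*The guard.* Take the original arcs, with lengths as in Lemma 5, and all shortcuts, with length $\ell$. Then $d\le D$. By Lemma 4, the tail of some useful arc is visited with probability at least $1/(4|V|)$, so it is within distance $kL^{O(1)}$ in this graph. The doubling argument of Lemma 5 gives (5) with $\kappa=kL^{O(1)}$.

*The substitute.* An arc of $Z_{l+1}$ stands for a walk in $Z_l$ with at most $k$ inner arcs, and inner arcs are shortcuts. By induction, an arc of $Z_l$ with one terminal end stands for a terminal arc of $Z_0$ together with at most $lk$ shortcuts. An arc with two terminal ends needs at most $2lk$ shortcuts. So $Y_{ij}>0$ implies $d(i,j)\le2\nu k\ell$. It also implies $R_i\ge\tau$. By (6), $M_{ij}\ge e^{-\kappa}$ for $\kappa=kL^{O(1)}$.

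These bounds on $\kappa$ use only that $\log(1/\theta)=O(L)$, so $\theta$ may be chosen after $\kappa$. Each level has size $m^{1+O(\delta)}L^{O(1)}$, by Lemma 3. $\square$

The values $\psi(v)$ can differ by doubly exponential factors, so a single call of the solver does not determine them with small relative error. Guards overcome this as well. (For symmetric diagonally dominant systems, entrywise accuracy in almost linear time was obtained in [14].)

**Lemma 11.** *For $z$ in the box, all values $\ln\psi(v)$ can be computed to $O(L^2)$ binary places in $m^{1+O(\delta)}L^{O(1)}$ operations, with negligible failure probability.*

*Proof.* Add a vertex $o$ to the input chain, with an arc of probability $e^{y_j-B}$ from each sink $j$. Then $\ln\psi(v)=B-d(v,o)$, and $d(v,o)\le2^{O(L)}$. We reduce these distances by diagonal similarities, which we record.

Compute a $\kappa$-guard and, by Dijkstra's algorithm, the numbers $\omega_v=D(v,o)/\kappa$. By (5),

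$$\omega_v\ge d(v,o)/\kappa,\qquad\omega_u-\omega_v\le1+d(u,v).$$

For $P'_{uv}=P_{uv}e^{\omega_u-\omega_v}$, the entries of $(I-P')^{-1}$ are therefore at most $eT$. The solver finds a vector $g$ for which all entries of $(I-P')g$ lie in $[\frac12,2]$. Then $\frac12\le g_v\le m^{O(1)}$, and the numbers $P'_{uv}g_v/g_u$ again form a chain, with the same $T$. In this chain the distance from $v$ to $o$ is

$$d(v,o)-\omega_v+\ln(g_v/g_o)\le(1-1/\kappa)\,d(v,o)+O(L).$$

After $O(\kappa L)$ repetitions, every vertex reaches $o$ with probability at least $e^{-O(\kappa L)}$. One last call of the solver, with $\log(1/\xi)=O(\kappa L)$, gives these probabilities with the required relative accuracy. We then undo the similarities. $\square$

The algorithm of Section 4 can now be run, with $O(\kappa^2L)$ rounds. The row sums come from (6). The column sums are entries of $R^T(I-P)^{-1}$, for which absolute accuracy suffices. After adjusting $\delta$, we have:

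**Theorem 2.** *Fix $c$ and $\delta>0$. Suppose that the weights leaving each vertex sum to at most 1, that the resulting walk has expected length at most $m^c$ from every start, and that (F) holds. A randomized algorithm finds multipliers satisfying (1) in $m^{1+\delta}L^{O(1)}$ arithmetic operations, with probability at least $1-2^{-L}$. The exponent of $L$ depends on $c$ and $\delta$.* $\square$

For example, let $\mathcal L$ be the Laplacian of a graph with edge weights $w_{uv}$ and polynomially bounded weighted degrees. Then $(I+\mathcal L)^{-1}$ is the path matrix of such a chain. The walk moves from $u$ to $v$ with probability $w_{uv}/(1+\deg u)$, and otherwise it leaves to a sink attached to $u$.

## 6 The Integer Problem

Rote and Zachariasen [17] reach the real problem through an integer version. For integral sums, it asks for multipliers and a nonnegative integer matrix $X$ with these sums such that

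$$a_{ij}\lambda_i\mu_j-1\le X_{ij}\le a_{ij}\lambda_i\mu_j. \tag{13}$$

For networks, this route meets an obstacle, even when the output is sparse.

**Theorem 3.** *Whether two lists of $n\ge2$ vectors in $\{0,1\}^k$ contain an orthogonal pair can be decided in $O(nk)$ time from the solution of one integer scaling problem on an acyclic network with $O(nk)$ arcs of weight 1.*

*Proof.* For the vectors $p_i$ and $q_j$, put

$$a_{ij}=1+k-p_i^Tq_j=1+\sum_{l=1}^k\bigl((1-p_{il})+p_{il}(1-q_{jl})\bigr).$$

This is the path matrix of a network with $2k+1$ inner vertices. Add a row 0 and a column 0, with $a_{00}=0$ and all other entries 1. They get the sum $n-1$, and all other rows and columns get the sum 1. A solution exists by [17, Theorem 1].

In any solution, exactly one pair $i,j\ge1$ has $X_{ij}=1$. For every other row $i'\ge1$ we have $X_{i'0}=1$, whereas $X_{i0}=0$. So (13) gives $\lambda_{i'}\mu_0\ge1\ge\lambda_i\mu_0$. In the same way, $\mu_{j'}\ge\mu_j$ for all $j'\ge1$. Every other pair $i',j'\ge1$ satisfies

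$$a_{i'j'}\lambda_{i'}\mu_{j'}\le1\le a_{ij}\lambda_i\mu_j.$$

Hence $a_{i'j'}\le a_{ij}$, and it suffices to test whether $p_i^Tq_j=0$. $\square$

A bound of $m^{2-\delta}L^{O(1)}$ for the integer problem would thus give a truly subquadratic algorithm for orthogonal vectors in dimension $n^{o(1)}$.

## 7 Numerical Accuracy

**Logarithms.** We store $z$ exactly, as a vector of multiples of $\tau$. The numbers $a_e$, $\psi(v)$, $p_e$ and $R_i$ are stored through their logarithms, which have absolute value $2^{O(L)}$. In an acyclic network, each $\ln\psi(u)$ is the logarithm of a sum of exponentials. This operation does not increase the maximum error of its arguments, so rounding errors only add up along paths. Thus $O(L^2)$ binary places suffice, and the same holds for the column sums.

To decide when to stop, we compute all sums with error $\varepsilon/8$ and test (1) with $3\varepsilon/4$. By Lemma 6, the test succeeds at the latest when the gap is at most $\varepsilon^2/100$.

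**Rounding and Sampling.** Where we rounded down to a multiple of $\tau$, any nonnegative multiple that is too small by at most $2\tau$ will do. The lengths in the guards and the numbers $\rho_i$ were defined with a similar tolerance. So no exact comparison of irrational numbers is needed.

The arithmetic in Lemma 3 is exact, on numbers with $O(L^2)$ bits. Each random choice can be simulated with $O(L^2)$ random bits and a negligible error in total variation. There are $2^{O(L)}$ choices and failure events, so the total failure probability is below $2^{-L}$. A run that exceeds the time bound is aborted.

**The Flow Problems.** All breakpoints and bounds in Lemma 7 are multiples of $\tau$. We round the slopes, including $r_i$ and $s_j$, to multiples of $\tau$ with error $O(\tau)$, keeping the slopes of each term in nondecreasing order. On admissible steps this changes each term by $O(B\tau)$, which is negligible. After rescaling, the flow problem has integral data with $O(L^2)$ bits.

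Infinite capacities can be replaced by the sum of all finite capacities and absolute demands, since a basic optimal flow respects this bound. Up to sign and a common shift, optimal potentials are the distances in the residual network of the original problem from a new root, joined to every vertex at cost 0. They are multiples of $\tau$, as required.

To find these distances, we solve a second, uncapacitated flow problem that sends one unit from the root to every vertex. The arcs that carry flow are tight for the distances and reach all vertices, so a graph search finishes the computation.

This completes the proof of the bit bound in Theorem 1. Theorem 2 is stated in arithmetic operations because we use the solver of [1] in that model. We have not optimized the powers of $L$. It remains open whether the randomization can be removed, and whether Theorem 2 holds for walks of exponential expected length.
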